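\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Optimal Gradient Complexity of\\ Partially Separable Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient complexity of minimizing a sum of smooth convex elements, each depending on $k$ variables, is determined up to logarithmic factors. The unit of cost is a sweep, in which every element and its gradient are evaluated once. For condition number $\kappa$ and every fixed $k\ge3$, halving the error takes $\kappa^{1/2-1/k}$ sweeps. The upper bound is attained by a deterministic cutting-plane method with averaging. It improves on the $\kappa^{1/2}$ of accelerated gradient descent for every pattern of coupling between the elements, and it needs neither a grid hierarchy nor a continuous Hessian. The lower bound comes from a new `worst' problem with a known sparsity pattern of bounded degree. Unlike Nesterov's example, it remains hard under every preconditioner, and for randomized subspace descent with every fixed space decomposition.
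\end{abstract}

\tableofcontents

\section{Introduction}
Many large convex optimization problems have the \emph{partially separable} form
\begin{equation}\label{eq:min}
\min_{x\in\R^N} f(x),\qquad f(x)=\sum_{i=1}^J f_i(R_ix),
\end{equation}
where the linear maps $R_i:\R^N\to\R^k$ are known, $k$ is small, and the \emph{elements} $f_i$ are smooth and convex \cite{GT}. Finite element energies and problems on networks are typical. The gradient of $f$ is assembled in a sweep over the elements. We ask how many sweeps are needed to solve \eqref{eq:min}.

For condition number $\kappa$, accelerated gradient descent halves the error in $\mathcal O(\sqrt\kappa)$ sweeps, and this is optimal for unstructured functions \cite{NY,Nes}. The standard example, Nesterov's `worst' function, has the form \eqref{eq:min}. However, it is hard only for methods that stay in the span of their gradients. To defeat all methods one applies a hidden rotation, which destroys the sparsity. Lower bounds for finite sums and for parallel methods also rely on hidden directions in high dimension \cite{WS,BJLLS}.

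Chen, Hu, and Wu \cite{CHW} showed how much this matters. Their randomized fast subspace descent (RFASD) method builds on subspace correction \cite{Xu,CHWise}. With a multilevel decomposition, it solves Nesterov's problem in a number of epochs independent of $\kappa$. They noted that no general recipe for such decompositions is available, and they proposed to look for an algebraic method for nonlinear problems. Two questions underlie this proposal. Can sparsity always be used to beat $\sqrt\kappa$? Can it always remove the dependence on $\kappa$, as it does in their example?

Several partial answers are known. Elements of one variable are classically treated by piecewise linear approximation and scaling \cite{HS}. Partitioned and sparse quasi-Newton methods \cite{GT,MP} exploit the structure when the Hessian varies continuously; the absence of lower bounds that account for sparsity is pointed out in \cite{MP}. Interior point methods avoid $\kappa$ but take about $\sqrt J$ iterations \cite{JLSZ}. The closest work is that of Dong, Jiang, Lee, Padmanabhan, and Ye \cite{DJLPY}. They need only $\mathcal O(Jk\log(Jk/\epsilon))$ evaluations of single elements. Their method chooses these elements adaptively, one after another, so it does not give a small number of sweeps.

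We show that the answer to the first question is yes and that the answer to the second is no. For every fixed $k\ge 3$, the worst-case number of sweeps needed to halve the error is
\begin{equation}\label{eq:main}
\kappa^{\frac12-\frac1k}
\end{equation}
up to powers of $\log(J\kappa)$; see Theorems \ref{thm:linear} and \ref{thm:lower}. For $k=3$ this is $\kappa^{1/6}$. Without strong convexity, the optimal error after $n$ sweeps decays like $n^{-2k/(k-2)}$ in place of $n^{-2}$. These are bounds on evaluations. We work in exact real arithmetic and do not count the other operations.

The exponent arises from two facts. First, about $\eta^{-(k-2)/2}$ tangent planes describe an element to relative accuracy $\eta$, provided constant factors may be lost in the step length and in the function value. Second, if $T$ successive minimizers of the resulting model are averaged, and a few well chosen tangent planes are added between them, then the error at the average is only about $\eta/T$. An error of $\kappa^{-1/2}$ suffices for progress, and balancing the two costs gives \eqref{eq:main}.

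The method uses Kelley's cutting planes \cite{Kel} with one model per element, as in \cite{BL,PZB}. The first fact adapts the polytope approximation of Dudley and of Bronshtein and Ivanov \cite{Dud,BI}. The second is the main new step of the upper bound. Its proof uses exponential weights on a continuum of constraints, in the spirit of \cite{Cla,HAK}, together with centroid cuts on each element, as in \cite{DJLPY}. The lower bound encodes pointer chasing \cite{NW} and additive secret sharing in a sparse convex function.

Section \ref{sec:method} states the assumptions and the method, and Section \ref{sec:conv} proves the upper bounds. Section \ref{sec:worst} constructs the worst problem. Examples follow in Section \ref{sec:ex} and open questions in Section \ref{sec:concl}.

\section{Averaged Elementwise Cutting-Plane Methods}\label{sec:method}
We first fix the problem class. We then describe the work done on one element and the cycle that combines the elements.

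\subsection{Problem Setting}
Let $A$ be symmetric positive definite and $\|x\|_A^2=\langle Ax,x\rangle$. The Euclidean norm is $|\cdot|$, and $B$ is the closed unit ball of $\R^k$. The letter $C$ and the constants in $\mathcal O(\cdot)$ depend only on $k$. We assume that $f$ has a minimizer $x^*$, write $f^*=f(x^*)$, and use the following assumptions.
\begin{itemize}
\item (LC) Each $f_i:\R^k\to\R$ is convex with $L_i$-Lipschitz gradient, and
\[
\sum_{i=1}^J L_i|R_ix|^2\le L\|x\|_A^2\qquad\forall\,x\in\R^N.
\]
\item (SC) The function $f-\frac\mu2\|\cdot\|_A^2$ is convex for some $\mu>0$. We set $\kappa=L/\mu$.
\end{itemize}
A method knows $A,R_i,L_i,L,\mu$. In one \emph{sweep} it chooses $y_1,\dots,y_J\in\R^k$ and receives $f_i(y_i)$ and $\nabla f_i(y_i)$ for every $i$.

\begin{remark}
Suppose that $A=I$, that each $R_i$ selects at most $k$ coordinates, and that each coordinate is selected at most $\Delta$ times. If $\nabla f$ is $L_f$-Lipschitz, then so is each $\nabla f_i$, because the other elements are convex. Thus one may take $L=\Delta L_f$, and $\kappa$ is the usual condition number up to the factor $\Delta$. By greedy coloring, a sweep can be carried out with at most $k\Delta$ passes in which all $y_i=R_ix$ come from a common point $x$.
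\end{remark}

In Sections \ref{sec:method} and \ref{sec:conv} we rescale $R_i$ and $A$ so that $L_i=L=1$. The method solves the proximal problem
\begin{equation}\label{eq:prox}
\min_x F(x),\qquad F(x)=f(x)+\frac1{2K}\|x-x^c\|_A^2,
\end{equation}
for a given center $x^c$ and $K\ge1$. Its parameters are
\begin{equation}\label{eq:par}
\eta=K^{-1/k},\qquad \zeta\approx c_1(JK)^{-2},\qquad \Lambda=\log_2(1/\zeta),\qquad T\approx C_1\Lambda^2K^{1/2-1/k}.
\end{equation}
Here $\zeta$ is rounded down and $T$ is rounded up to a power of two. The constants $c_1\le\frac12$ and $C_1\ge1$ depend on $k$ and are chosen in Lemma \ref{lem:decay}.

\subsection{Local Problems}
Let $\check f_i$ be the maximum of all tangent planes of $f_i$ obtained so far. Let $\check F$ be $F$ with each $f_i$ replaced by $\check f_i$. These models increase over time, and $\check F\le F$.

A cycle starts from a point $z$ and a number $\Gamma>0$ with $F(z)-\min\check F\le\Gamma$. Scaling all variables by $r$ and all values by $r^2$ preserves (LC) and $K$, so we may assume
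\begin{equation}\label{eq:scale}
2K\Gamma=1 .
\end{equation}
Let $x_0$ and $v_0$ be the minimizer and the minimum of $\check F$ at the start of the cycle. By optimality there are affine functions $a_i\le\check f_i$, with equality at $R_ix_0$, such that $x_0$ also minimizes $\sum_ia_i(R_ix)+\frac1{2K}\|x-x^c\|_A^2$. Keep the $a_i$ fixed during the cycle and define
\[
\phi_i(y)=(f_i-a_i)(R_iz+y),\qquad \check\phi_i(y)=(\check f_i-a_i)(R_iz+y),\qquad \psi(x)=\frac1{2K}\|x-x_0\|_A^2 .
\]
Then $0\le\check\phi_i\le\phi_i$ on $\R^k$, and
\begin{equation}\label{eq:split}
F(x)=v_0+\psi(x)+\sum_i\phi_i(R_i(x-z)),\qquad \psi(z)+\sum_i\phi_i(0)\le\Gamma\le\frac12 .
\end{equation}
The first identity also holds for $\check F$ and $\check\phi_i$. Since $\phi_i\ge0$ has a $1$-Lipschitz gradient,
\begin{equation}\label{eq:grad}
|\nabla\phi_i|^2\le2\phi_i .
\end{equation}
In particular $|\nabla\phi_i(0)|\le1$, and on $B$ we have $|\nabla\phi_i|\le2$ and $\phi_i\le2$.

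Now fix an element, drop the index $i$, and put $\gamma=\phi(0)$. Conjugates are taken over $B$, so $\phi^*(s)=\max_{y\in B}(\langle s,y\rangle-\phi(y))$, and likewise for $\check\phi^*$. We identify $\ell=(s,c)\in\R^{k+1}$ with the function $\ell(y)=\langle s,y\rangle-c$, and we set
\begin{equation}\label{eq:flat}
\ell^\flat(y)=\langle s,y\rangle-2c-\tfrac32\gamma=2\ell(y/2)-\tfrac32\gamma .
\end{equation}

Let $Q\subset3B$ be nonempty, compact and convex, and let $h_Q(y)=-\min_{s\in Q}\langle s,y\rangle$. A \emph{local solve with $Q$} applies $\lceil3k\ln(8/\zeta)\rceil$ steps of the center-of-gravity method to $\min_B(\phi+h_Q)$. Each step evaluates $\phi$ at the centroid of the current subset of $B$ and removes the open half-space into which a subgradient of $\phi+h_Q$ points. A local solve costs $\mathcal O(\Lambda)$ evaluations.

\subsection{The Algorithm}
Let $E$ be a facet of the cube $[-\sigma,\sigma]^k$. In the affine hull of $E$, take the sphere of radius $(\sqrt k+2)\sigma$ about the center of $E$. It has dimension $k-2$, so it contains a $\sqrt\eta\,\sigma$-net $W_E$ with $\mathcal O(\eta^{-(k-2)/2})$ points. Define the levels
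\[
c^{(j)}=(7/6)^j(\gamma+\zeta)-2\gamma-\zeta,\qquad 0\le j\le\lceil\log_{7/6}(4/\zeta)\rceil .
\]

\begin{algorithm}[H]
\caption{Setup on one element}\label{alg:setup}
\begin{enumerate}
\item Make a local solve with $Q=\{0\}$.
\item For each $\sigma\in\{2,1,\frac12,\dots,\zeta\}$, each facet $E$ of $[-\sigma,\sigma]^k$, each level $c'$, and each $w\in W_E$, do the following.

To test a radius $d$, let $Q=\{s\in E:|s-w|\le d\}$. The radius \emph{passes} if $Q\neq\emptyset$ and, after a local solve with $Q$, $\min_Q\check\phi^*\le c'+\zeta$.

Test $d=(2\sqrt k+2)\sigma$, for which $Q=E$. If it passes, bisect $[0,d]$ to find a passing and a failing radius at most $\eta\sigma$ apart.
\end{enumerate}
\end{algorithm}

After the setup, consider each pair of powers of two $\rho\in[\zeta,1]$ and $\beta\in[\zeta,20k]$. For this pair put $\lambda=1/(500(k+1)\beta)$ and initialize the convex set
\begin{equation}\label{eq:P}
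\mathcal P=\big\{\ell=(s,c):\ |s|\le3,\ |c|\le3,\ \ \ell^\flat(y)\le2\check\phi(y)+\beta\ \text{ for all }|y|\le\rho\big\}.
\end{equation}
Later the set changes only through the cuts in Algorithm \ref{alg:probe}. In step $t$ of the cycle the element is first probed, which yields a model $\check\phi_t$. It then receives a point $y_t\in B$. This defines the affine function of $\ell$
\[
X_t(\ell)=\ell^\flat(y_t)-2\check\phi_t(y_t)-2\zeta .
\]

\begin{algorithm}[H]
\caption{Probe of one element in step $t$}\label{alg:probe}
For each pair $(\rho,\beta)$:
\begin{enumerate}
\item Compute the mean $\bar\ell$ and covariance $\Sigma$ of the density on $\mathcal P$ proportional to $\exp(\lambda\sum_{\tau<t}X_\tau)$.
\item For each of the $2(k+1)$ \emph{test points} $\ell=(s,c)=\bar\ell\pm\frac1{10}\Sigma^{1/2}e_j$, make a local solve with $Q=\{s\}$.
\item If this solve evaluates a point $y$ with $\ell(y)>\phi(y)$, replace $\mathcal P$ by $\{\ell'\in\mathcal P:\ell'(y)\le\phi(y)\}$.
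\end{enumerate}
\end{algorithm}

The set $\mathcal P$ always contains $\{|s|\le1\le c\le3\}$, so the density is well defined. We use the following form of Gr\"unbaum's theorem; see \cite{LV} and \cite[Theorem 2.14]{DJLPY}.
\begin{itemize}
\item (G) For a log-concave density with mean $\bar\ell$ and covariance $\Sigma$, every half-space containing $\bar\ell+\Sigma^{1/2}v$ has mass at least $1/e-|v|$.
\end{itemize}
In particular, no test point can be separated from the set carrying the density. Its slope therefore lies in $3B$, as a local solve requires.

\begin{algorithm}[H]
\caption{One cycle of the averaged elementwise cutting-plane (AEC) method}\label{alg:cycle}
\begin{enumerate}
\item Compute $x_0$ and the $a_i$. Evaluate every $\phi_i(0)$ and run Algorithm \ref{alg:setup} on every element.
\item For $t=1,\dots,T$: run Algorithm \ref{alg:probe} on every element; compute the minimizer $x_t$ and minimum $v_t$ of the current model $\check F_t$; give element $i$ the point $y_{i,t}=R_i(x_t-z)$.
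\item Return $z^+=\frac12z+\frac1{2T}\sum_{t=1}^Tx_t$.
\end{enumerate}
\end{algorithm}

Strong convexity gives $\frac1{2K}\|x_t-z\|_A^2\le\check F_t(z)-v_t\le\Gamma$. Hence
\begin{equation}\label{eq:ball}
\|x_t-z\|_A\le1\qquad(0\le t\le T),
\end{equation}
and indeed $y_{i,t}\in B$. All elements are processed simultaneously. The setup takes $\mathcal O(\Lambda^4\eta^{-(k-2)/2})$ sweeps and a probe takes $\mathcal O(\Lambda^3)$. A cycle therefore takes $\mathcal O(\Lambda^5K^{1/2-1/k})$ sweeps.

\section{Convergence Analysis}\label{sec:conv}
We prove two estimates on a single element, one for the setup and one for the averaging. Their sum gives a sufficient decay of the gap, from which both convergence rates follow.

\subsection{Approximation property}
\begin{lemma}\label{lem:solve}
After a local solve with $Q$ we have $\min_Q\check\phi^*\le\min_Q\phi^*+\zeta$. If $Q=\{s\}$ and $\ell=(s,c)$, then either $\ell(y)>\phi(y)$ at a point evaluated in the solve, or $\ell\le\check\phi+\zeta$ on $B$.
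\end{lemma}
\begin{proof}
Let $g=\check\phi+h_Q$, with the model after the solve, and let $y^\circ$ minimize $g$ on $B$. The oscillation of $g$ on $B$ is at most $8$. By convexity, $g\le g(y^\circ)+\zeta$ on $B'=y^\circ+\frac\zeta8(B-y^\circ)$.

At each evaluated point $y$, the value and subgradient used for $\phi+h_Q$ are also a value and subgradient of $g$. If this subgradient vanishes, then $y$ minimizes $g$. Otherwise, by (G), the cut multiplies the volume by at most $1-1/e$. If no subgradient vanishes, some point of $B'$ is thus eventually removed, and the point $y$ responsible has a smaller value of $g$. In either case some evaluated $y$ satisfies
\[
(\phi+h_Q)(y)\le\min_B(\check\phi+h_Q)+\zeta .
\]
This proves the second assertion. The first follows because $\min_B(\phi+h_Q)=-\min_Q\phi^*$ by the minimax theorem, and likewise for $\check\phi$.
\end{proof}

\begin{lemma}\label{lem:setup}
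Let $\ell=(s,c)$ be a tangent plane of $\phi$ at a point of $B$. After Algorithm \ref{alg:setup},
\begin{equation}\label{eq:setup}
\ell^\flat(y)\le2\check\phi(y)+2\eta|s||y|+5k\zeta\qquad\forall\,y\in B .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\sigma$, a facet $E$ and a level $c'$. Consider the compact convex sets
\[
D=\{a\in E:\phi^*(a)\le c'\},\qquad \check D=\{a\in E:\check\phi^*(a)\le c'+\zeta\}.
\]
We first show that
\begin{equation}\label{eq:BI}
\dist(a,\check D)\le2\eta\sigma\qquad\forall\,a\in D .
\end{equation}
Assume $D\ne\emptyset$. By Lemma \ref{lem:solve}, every tested radius $d\ge\dist(w,D)$ passes. Every passing radius is at least $\dist(w,\check D)$, since $\check D$ only grows. Hence $\check D\neq\emptyset$ and
\[
\dist(w,\check D)\le\dist(w,D)+\eta\sigma\qquad\forall\,w\in W_E .
\]
Let $a\in D\setminus\check D$, let $a'$ be its projection onto $\check D$, and write $a-a'=d\,u$ with $|u|=1$ and $d>0$. The ray $a+ru$, $r\ge0$, meets the sphere at some $r\ge2\sigma$. So there is a net point $w=a+r'u+v$ with $r'\ge\sigma$, $v\perp u$ and $|v|\le\sqrt\eta\,\sigma$. For this point,
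\[
\dist(w,\check D)\ge\langle w-a',u\rangle=r'+d,\qquad \dist(w,D)\le|w-a|\le r'+\eta\sigma/2 .
\]
This proves \eqref{eq:BI}.

The tangent plane satisfies $|s|\le2$ and $-\gamma\le c\le2$. Suppose first that $|s|_\infty\ge\zeta$. Write $|s|_\infty=\theta\sigma$ with $1\le\theta<2$, so that $s/\theta$ lies on a facet $E$. Since $\phi\ge0$, we have $\ell/\theta\le\phi$. Choose a level with
\[
c/\theta\le c'\le c/\theta+\tfrac16(c/\theta+2\gamma+\zeta).
\]
Then $s/\theta\in D$. Since $c+\gamma\ge0$, we also have
\[
\theta c'\le c+\tfrac16(c+\gamma)+\tfrac12\gamma+\zeta\le2c+\tfrac32\gamma+\zeta .
\]
Take $a'\in\check D$ within $2\eta\sigma$ of $s/\theta$. For $y\in B$,
\[
2\check\phi(y)\ge\theta\check\phi(y)\ge\theta(\langle a',y\rangle-c'-\zeta)\ge\ell^\flat(y)-2\eta|s||y|-3\zeta .
\]
If instead $|s|_\infty<\zeta$, the solve with $Q=\{0\}$ gives $\check\phi\ge\min_B\phi-\zeta\ge-c-|s|-\zeta$ on $B$. Thus $\ell^\flat(y)\le|s|-2c\le2\check\phi(y)+3|s|+2\zeta$, and \eqref{eq:setup} holds again.
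\end{proof}

\subsection{Averaging property}
Averaging \eqref{eq:setup} over $T$ points would leave an error of order $\eta$. We show that the probes reduce it to order $\eta\Lambda/T$.

\begin{lemma}\label{lem:mgf}
Let $X\le\beta$ be a random variable with $m=-\E X\ge0$ and $\Var X\le Vm^2$. If $0\le\lambda\beta\le1/(4V+1)$ and $\beta>0$, then $\E e^{\lambda X}\le1$.
\end{lemma}
\begin{proof}
If $m>\beta$, replace $X$ by $X'=\beta+\frac{2\beta}{\beta+m}(X-\beta)$. It satisfies $X\le X'\le\beta$, $\E X'=-\beta$ and $\Var X'\le4V\beta^2$. We may therefore assume $m\le\beta$ and $\E X^2\le(4V+1)m^2$. Since $e^u\le1+u+u^2$ for $u\le1$,
\[
\E e^{\lambda X}\le1-\lambda m+\lambda^2(4V+1)m^2\le1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:avg}
For every sequence $y_1,\dots,y_T\in B$, with average $\bar y$,
\begin{equation}\label{eq:avg}
\phi(\bar y/2)\le\frac34\phi(0)+\frac1T\sum_{t=1}^T\check\phi_t(y_t)+C\Lambda\Big(\frac\eta T\,|\nabla\phi(\bar y/2)|\max_t|y_t|+\zeta\Big).
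\end{equation}
The constant $C$ does not depend on $c_1$ or $C_1$.
\end{lemma}
\begin{proof}
Let $\ell_*=(s,c)$ be the tangent plane of $\phi$ at $\bar y/2$. Choose the smallest admissible $\rho\ge\max_t|y_t|$, and then the smallest admissible $\beta\ge2\eta|s|\rho+5k\zeta$. Thus $\beta\le C(\eta|s|\max_t|y_t|+\zeta)$. For this pair, let $\mathcal P_t$ be the set after probe $t$, let $\mathcal P_0$ be the set \eqref{eq:P}, and put
\[
Z_t=\int_{\mathcal P_t}\exp\Big(\lambda\sum_{\tau\le t}X_\tau(\ell)\Big)\,d\ell .
\]
By \eqref{eq:P} and the growth of the models, $X_t\le\beta$ on $\mathcal P_0$ for every $t$. We claim that $Z_t\le Z_{t-1}$.

Suppose that probe $t$ cuts the set. The removed half-space contains a test point, so by (G) its mass is at least $1/4$. Hence $Z_t\le\frac34e^{\lambda\beta}Z_{t-1}\le Z_{t-1}$.

Suppose that it makes no cut. By Lemma \ref{lem:solve}, every test point satisfies $\ell\le\check\phi_t+\zeta$ on $B$. Using $\check\phi_t\ge0$ and $\check\phi_t(0)\le\gamma$, we get
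\[
\ell^\flat(y_t)=\ell(y_t)+\ell(0)-\tfrac32\gamma\le2\check\phi_t(y_t)+2\zeta .
\]
So $X_t\le0$ at all test points. As $X_t$ is affine, $m=-X_t(\bar\ell)$ satisfies $m\ge\frac1{10}|\langle\nabla X_t,\Sigma^{1/2}e_j\rangle|$ for every $j$. Under the density of probe $t$, the variable $X_t$ therefore has mean $-m$ and variance at most $100(k+1)m^2$. Lemma \ref{lem:mgf} gives $Z_t/Z_{t-1}=\E e^{\lambda X_t}\le1$, and the claim follows.

To bound $Z_T$ from below, let
\[
U=\{(s',c'):|s'-s|\le\zeta,\ c+\zeta\le c'\le c+2\zeta\}.
\]
On $B$, each $\ell\in U$ satisfies $\ell\le\ell_*\le\phi$ and $\ell_*^\flat-5\zeta\le\ell^\flat\le\ell_*^\flat$. By Lemma \ref{lem:setup} we have $U\subset\mathcal P_0$, and no cut removes a point of $U$. Consequently
\[
\vol(U)\exp\Big(\lambda\sum_{t=1}^T\big(X_t(\ell_*)-5\zeta\big)\Big)\le Z_T\le Z_0\le C .
\]
Since $\vol(U)\ge\zeta^{k+1}/C$, we obtain $\frac1T\sum_tX_t(\ell_*)\le C\beta\Lambda/T+5\zeta$. Finally, \eqref{eq:flat} gives $\frac1T\sum_t\ell_*^\flat(y_t)=2\phi(\bar y/2)-\frac32\phi(0)$. This proves \eqref{eq:avg}.
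\end{proof}

\subsection{Sufficient decay}
Different elements may attain $\max_t|y_{i,t}|$ at different steps. The monotonicity of the models controls this through the dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{lem:max}
In Algorithm \ref{alg:cycle}, $\big(\sum_i\max_t|y_{i,t}|^2\big)^{1/2}\le2+\log_2T$.
\end{lemma}
\begin{proof}
For $0\le a<b\le T$ we have $v_b\ge\check F_a(x_b)\ge v_a+\frac1{2K}\|x_b-x_a\|_A^2$. Summing over the dyadic intervals $[a,b]\subset[0,T]$ of any one length gives
\[
\sum_{[a,b]}\|x_b-x_a\|_A^2\le2K(v_T-v_0)\le2K\Gamma=1 .
\]
There are $r=1+\log_2T$ lengths, and each $[0,t]$ splits into at most $r$ dyadic intervals. By the Cauchy--Schwarz inequality and (LC),
\[
\sum_i\max_t|R_i(x_t-x_0)|^2\le r\sum_{\text{all dyadic }[a,b]}\ \sum_i|R_i(x_b-x_a)|^2\le r^2 .
\]
The triangle inequality and \eqref{eq:ball} for $t=0$ finish the proof.
\end{proof}

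\begin{lemma}\label{lem:decay}
If $c_1$ is small enough and $C_1$ is large enough, then $F(z^+)-v_T\le\frac78\Gamma$.
\end{lemma}
\begin{proof}
Let $\Phi=F(z^+)-v_0$. Since $R_i(z^+-z)=\bar y_i/2$, identity \eqref{eq:split} gives $\Phi=\psi(z^+)+\sum_i\phi_i(\bar y_i/2)$. By \eqref{eq:grad}, $\sum_i|\nabla\phi_i(\bar y_i/2)|^2\le2\Phi$. By Lemma \ref{lem:max} and \eqref{eq:scale}, the error terms in \eqref{eq:avg} sum to at most
\[
\frac{C\Lambda\eta\sqrt K\,(2+\log_2T)}{T}\sqrt{\Phi\Gamma}+CJK\Lambda\zeta\,\Gamma .
\]
By \eqref{eq:par}, the two coefficients are at most $C(1+\log C_1)/C_1$ and $C\sqrt{c_1}$. Choose $C_1$ and $c_1$ so that both are at most $1/32$.

The function $\psi$ is convex and nonnegative, so $\psi(z^+)\le\frac34\psi(z)+\frac1T\sum_t\psi(x_t)$. Moreover,
\[
\psi(x_t)+\sum_i\check\phi_{i,t}(y_{i,t})=v_t-v_0\le v_T-v_0 .
\]
Summing \eqref{eq:avg} over $i$ and using \eqref{eq:split}, we arrive at
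\[
\Phi\le\tfrac34\Gamma+(v_T-v_0)+\tfrac1{32}\sqrt{\Phi\Gamma}+\tfrac1{32}\Gamma .
\]
Since $v_T-v_0\le\Gamma$, this forces $\Phi\le4\Gamma$. Substituting back gives $F(z^+)-v_T\le(\frac34+\frac1{16}+\frac1{32})\Gamma\le\frac78\Gamma$.
\end{proof}

The next cycle may thus start from $z^+$ and $\frac78\Gamma$. To start the first cycle, make one sweep at $x^c$, and stop if $\nabla f(x^c)=0$. Otherwise take $z=x^c$ and
\[
\Gamma=\tfrac K2\|\nabla f(x^c)\|_{A^{-1}}^2\le K(f(x^c)-f^*).
\]
After $\lceil\log_{8/7}(4K^2)\rceil$ cycles the gap is at most $\frac1{4K}(f(x^c)-f^*)$. Since $\min\check F\le F(x^*)$, the final point satisfies
\begin{equation}\label{eq:final}
f(z)-f^*\le\frac1{2K}\|x^*-x^c\|_A^2+\frac1{4K}\big(f(x^c)-f^*\big).
\end{equation}
The total cost is $\mathcal O(K^{1/2-1/k}\log^6(2JK))$ sweeps.

\subsection{Linear convergence for strongly convex functions}
\begin{theorem}\label{thm:linear}
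Let $k\ge2$ and $0<\epsilon\le\frac12$, and assume (LC) and (SC). From any $x^0$, the AEC method finds $x$ with $f(x)-f^*\le\epsilon\,(f(x^0)-f^*)$ in
\[
\mathcal O\Big(\kappa^{\frac12-\frac1k}\,\log^6(2J\kappa)\,\log\frac1\epsilon\Big)\quad\text{sweeps.}
\]
\end{theorem}
\begin{proof}
In our normalization $\mu=1/\kappa$, so $\|x^*-x^c\|_A^2\le2\kappa(f(x^c)-f^*)$. With $K=4\kappa$, estimate \eqref{eq:final} halves the error. Move the center to $z$ and repeat, $\lceil\log_2(1/\epsilon)\rceil$ times in all.
\end{proof}

\subsection{Sublinear convergence for convex functions}
\begin{theorem}\label{thm:sub}
Let $k\ge2$, assume (LC), and let $\|x^0-x^*\|_A\le R_0$ and $0<\epsilon\le LR_0^2$. The AEC method finds $x$ with $f(x)-f^*\le\epsilon$ in
\[
\mathcal O\bigg(\Big(\frac{LR_0^2}\epsilon\Big)^{\frac12-\frac1k}\log^6\frac{2JLR_0^2}{\epsilon}\bigg)\quad\text{sweeps.}
\]
\end{theorem}
\begin{proof}
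For $L=1$ we have $f(x^0)-f^*\le R_0^2/2$. Apply \eqref{eq:final} with $x^c=x^0$ and $K=R_0^2/\epsilon$.
\end{proof}

\subsection{Complexity}
Table \ref{tab} compares the bounds. The matrix $A$ is arbitrary, so the gain over accelerated gradient descent comes in addition to any gain from preconditioning. Each step of AEC solves a convex quadratic program and computes integrals in dimension at most $k+1$. The comparison is therefore relevant when element evaluations, or rounds of communication, are the dominant cost.

\begin{table}[H]
\centering
\caption{Number of sweeps for fixed $k\ge3$, with logarithmic factors omitted.}\label{tab}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
 & Convex & Strongly convex\\ \midrule
Preconditioned gradient descent & $LR_0^2/\epsilon$ & $\kappa$\\
Accelerated gradient descent & $(LR_0^2/\epsilon)^{1/2}$ & $\kappa^{1/2}$\\
AEC & $(LR_0^2/\epsilon)^{1/2-1/k}$ & $\kappa^{1/2-1/k}$\\
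Lower bound (Section \ref{sec:worst}) & $(LR_0^2/\epsilon)^{1/2-1/k}$ & $\kappa^{1/2-1/k}$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Sparse `Worst' Problem}\label{sec:worst}
We prove the lower bound for a class of methods that also contains randomized subspace descent. The notation for the construction is local to this section.

A \emph{sampled method with frequency $p\in(0,1]$} draws independent, identically distributed sets $I_1,I_2,\ldots\subset\{1,\dots,J\}$. They are independent of the elements, and $\Pr(i\in I_s)\le p$ for every $i$. In step $s$ the method evaluates each element of $I_s$ at one point. The points and the output may depend arbitrarily on earlier answers, on all the sets, and on further randomness. Every method that uses sweeps is a sampled method with $p=1$.

\begin{theorem}\label{thm:lower}
Let $k\ge3$. For every sufficiently large $\kappa$ there are $N,J\le\exp(\log^C\kappa)$, fixed maps $R_i$, and a distribution of elements $f_i$ with the following properties.
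\begin{enumerate}
\item Each $R_i$ selects at most $k$ coordinates, and each coordinate is selected at most five times.
\item (LC) and (SC) hold with $A=I$, $L_i=1$, $L=5$ and $L/\mu\le\kappa$.
\item Every sampled method with frequency $p$ that takes at most
\[
\frac{\kappa^{1/2-1/k}}{p\,\log^C\kappa}
\]
steps returns, with probability at least $\frac12$, a point $x$ with $f(x)-f^*>\frac12(f(0)-f^*)$.
\end{enumerate}
\end{theorem}

The construction stores $M$ bits in the boundary of a cone in $\R^k$, as caps of depth $\delta\approx M^{-2/(k-2)}$. One evaluation reads only one bit. The bits encode a chain of $M$ pointers, and any good approximate minimizer reveals the last pointer. The chain contributes a factor $M^2$ to the condition number, as in Nesterov's example, and the caps contribute $\delta^{-2}$.

\subsection{Weighted constraints}
We build $f$ from real variables $\xi_v$ with weights $\pi_v>0$, and from constraints. A constraint $c$ requires at most $k$ of the variables to lie in a closed convex set containing the origin. Let $d_c$ be their Euclidean distance from this set, and let $\pi_c$ be the smallest of their weights. Put
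\[
\|\xi\|_\pi^2=\sum_v\pi_v\xi_v^2,\qquad \mathcal E(\xi)=\sum_c\pi_cd_c^2 .
\]
In the coordinates $x_v=\sqrt{\pi_v}\,\xi_v$, each $\frac12\pi_cd_c^2$ is convex with $1$-Lipschitz gradient. A linear inequality with bounded coefficients that is implied by $c$ holds at every $\xi$ up to an error $\mathcal O(d_c)$. For a set $\mathcal S$ of constraints write
\begin{equation}\label{eq:CS}
\pi(\mathcal S)=\sum_{c\in\mathcal S}\pi_c,\qquad d(\mathcal S)=\sum_{c\in\mathcal S}\pi_cd_c\le\sqrt{\pi(\mathcal S)\,\mathcal E(\xi)} .
\end{equation}

\subsection{Storing a table in cones}
Let $m$ be large, $M=2^m$ and $\mathcal A=\{0,1\}^m$. For a small constant $c_k$ let $\delta=c_kM^{-2/(k-2)}\le\frac12$. There are unit vectors $u_\alpha\in\R^{k-1}$, $\alpha\in\mathcal A$, at pairwise distance at least $3\sqrt\delta$. For $(h,y)\in\R\times\R^{k-1}$ define
\[
\mathcal L=\{(h,y):|y|\le h\},\qquad \ell_\alpha(h,y)=h-(1+\delta)\langle u_\alpha,y\rangle .
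\]
A nonzero point of the \emph{cap} $\mathcal L\cap\{\ell_\alpha\le0\}$ satisfies $|y/h-u_\alpha|^2\le2\delta$. Hence two different caps meet only at the origin.

Let $G=\mathbb F_2^{8m^2}$, and split its coordinates into ordered groups $G_{i,a}$ of size $4m$, for $1\le i\le m$ and $a\in\{0,1\}$. Put $D=4m^2$ and $n=2^D$. For $\alpha\in\mathcal A$, list the $D$ coordinates in $G_{1,\alpha_1},\dots,G_{m,\alpha_m}$ in this order. The list defines an embedding $\iota_\alpha:\mathbb F_2^D\to G$ with image $H_\alpha$. Let $H_{\alpha,d}$ be the span of the first $d$ coordinates in the list. The distinct subspaces $H_{\alpha,d}$ form a tree in which $H_{\alpha,d-1}$ is the parent of $H_{\alpha,d}$. Each node has at most two children, and
\begin{equation}\label{eq:overlap}
|H_\alpha\cap H_{\alpha'}|\le nM^{-4}\qquad(\alpha\ne\alpha').
\end{equation}

Given a table $\chi:\mathcal A\times G\to\{0,1\}$, its \emph{memory} has the following variables. For each $\omega\in G$ there are scalars $z_\omega,h_\omega$ of weight $1/n$. For each coset $U$ of each subspace in the tree there is a vector $Y_U\in\R^k$, whose coordinates have weight $|U|/n$. We write $Y_{\{\omega\}}=(g_\omega,y_\omega)$. The constraints are:
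\begin{itemize}
\item (M1) $(h_\omega,y_\omega)\in\mathcal K_\omega$, where $\mathcal K_\omega=\mathcal L\cap\{\ell_\alpha\ge0\text{ for all $\alpha$ with }\chi(\alpha,\omega)=1\}$.
\item (M2) $(1+\delta)|y_\omega|\le g_\omega$.
\item (M3) $h_\omega+\delta z_\omega\le g_\omega$.
\item (M4) $Y_U=\frac12(Y_{U'}+Y_{U''})$, where $U',U''$ are the two cosets of the parent subspace that make up $U$. This is one constraint for each coordinate.
\item (M5) $\ell_\alpha(Y_U)\le4M^{-4}$ for each $\alpha$ and each coset $U$ of $H_\alpha$.
\end{itemize}
Every variable occurs in at most four constraints. Only (M1) depends on $\chi$, and we call the corresponding elements \emph{hidden}.

\begin{lemma}\label{lem:read}
The value and gradient of $\frac12\dist^2(\cdot,\mathcal K_\omega)$ at a point depend on at most one entry $\chi(\alpha,\omega)$. The index $\alpha$ is determined by the point.
\end{lemma}
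\begin{proof}
It suffices to find the projection onto $\mathcal K_\omega$. Let $v$ be the projection onto $\mathcal L$. At most one $\alpha$ has $\ell_\alpha(v)<0$. If there is none, or if $\chi(\alpha,\omega)=0$, the answer is $v$. Otherwise the projection onto $\mathcal L\cap\{\ell_\alpha\ge0\}$ satisfies $\ell_\alpha=0$. It lies in the cap of $\alpha$, so it satisfies all the other inequalities and is the answer.
\end{proof}

\begin{lemma}\label{lem:memory}
Let $\alpha\in\mathcal A$ and let $U$ be a coset of $H_\alpha$.
\begin{enumerate}
\item[(a)] Some assignment with $\|\xi\|_\pi^2=\mathcal O(m^2)$ satisfies (M1)--(M5) and has $z_\omega=1-\chi(\alpha,\omega)$ on $U$ and $z_\omega=0$ elsewhere.
\item[(b)] There is a set $\mathcal S$ of constraints with $\pi(\mathcal S)=\mathcal O(m^2)$ such that every assignment satisfies
\[
\frac1n\sum_{\omega\in U}\chi(\alpha,\omega)z_\omega\le\frac{4M^{-4}+C\,d(\mathcal S)}\delta .
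\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $U$, take $z_\omega$ as stated and set $y_\omega=u_\alpha$, $g_\omega=1+\delta$ and $h_\omega=1+\delta\chi(\alpha,\omega)$. Set these variables to zero outside $U$, and define the remaining ones by (M4). Constraints (M2) and (M3) hold. So does (M1): the point $(1+\delta,u_\alpha)$ violates no inequality $\ell_{\alpha'}\ge0$, and $(1,u_\alpha)$ violates only the one with $\alpha'=\alpha$. For a coset $U'$ of $H_{\alpha'}$,
\[
\ell_{\alpha'}(Y_{U'})=\frac{|U\cap U'|}n(1+\delta)(1-\langle u_{\alpha'},u_\alpha\rangle).
\]
This vanishes for $\alpha'=\alpha$. Otherwise it is at most $4M^{-4}$ by \eqref{eq:overlap}. Thus (M5) holds.

The cosets of one subspace $H$ contribute to $\|\xi\|_\pi^2$ at most
\[
C\sum_{U'}\frac{|U'|}n\Big(\frac{|U\cap U'|}{|U'|}\Big)^2=C\,\frac{|H\cap H_\alpha|}{|H|}.
\]
Each full group $G_{i,1-\alpha_i}$ contained in $H$ contributes a factor $M^{-4}$ to this ratio. At most one group is partly contained in $H$. The ratios for the subspaces of a given dimension therefore sum to at most $2(1+M^{-4})^m\le4$. There are $D+1$ dimensions, and the variables $z_\omega,h_\omega$ contribute $\mathcal O(1)$.

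(b) Constraint (M2) implies $\ell_\alpha(g_\omega,y_\omega)\ge0$. If $\chi(\alpha,\omega)=1$, then (M1) and (M3) imply $\ell_\alpha(g_\omega,y_\omega)\ge\delta z_\omega$. Hence, at every assignment,
\[
\delta\chi(\alpha,\omega)z_\omega\le\ell_\alpha(g_\omega,y_\omega)
\]
up to a constant times the distances $d_c$ of these three constraints. Average over $\omega\in U$. Then apply (M4) to the cosets of $H_{\alpha,1},\dots,H_{\alpha,D}$ inside $U$, and finally apply (M5). Each constraint $c$ is used with multiplier $\mathcal O(\pi_c)$, and each of the $\mathcal O(D)$ levels has total weight $\mathcal O(1)$.
\end{proof}

\subsection{A chain of pointers}
Let $q=5m^2$. The set of \emph{states} is $\Omega=(\mathcal A\times G)^q$, which we identify with $\mathbb F_2^b$ for $b=q(m+8m^2)$. There are layers $t=0,\dots,M-1$. Layer $t$ has $q$ tables $E_{t,e}:\mathcal A\times G\to\Omega$, for $1\le e\le q$. For a state $\tau=((\alpha_e,\omega_e))_e$ and $j\in\mathbb F_2^D$, the \emph{$j$th tuple of $\tau$} consists of the cell $(\alpha_e,\omega_e+\iota_{\alpha_e}j)$ of table $e$, for each $e$. The $n$ tuples of one state are disjoint.

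Fix $\tau_0$, and choose $\tau_1,\dots,\tau_M$ independently and uniformly. Then choose the tables uniformly at random subject to the following condition.
\begin{itemize}
\item (P) In layer $t$, the $q$ entries of every tuple of $\tau_t$ sum to $\tau_{t+1}$.
\end{itemize}

Layer $t$ has one memory for each $1\le e\le q$, $1\le r\le b$ and $a\in\{0,1\}$. Its table $\chi^{e,r,a}$ equals $1$ exactly at the cells where bit $r$ of $E_{t,e}$ equals $a$. Its variables $z_\omega$ are denoted $z_\omega^{e,r,a}$.

The remaining variables and constraints do not depend on the tables. There are variables $\theta_{t,\tau}$ of weight $1$, for $0\le t\le M$ and $\tau\in\Omega$. Each layer also has its own variables $o_{\tau,j}$, $w_{\tau,j,\sigma}$ and $w'_{\tau,j,\sigma}$ of weight $1/n$. Here $\sigma$ ranges over the binary strings of length at most $qb$. Positions in a string are labeled by pairs $(e,r)$, so a full string is an element $(\sigma_1,\dots,\sigma_q)$ of $\Omega^q$. For each $\tau=((\alpha_e,\omega_e))_e$, layer $t$ imposes:
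\begin{itemize}
\item (L1) $\theta_{t,\tau}=\frac1n\sum_jw_{\tau,j,\emptyset}$ and $\theta_{t+1,\tau}=\frac1n\sum_jo_{\tau,j}$.
\item (L2) $w_{\tau,j,\sigma}\le w_{\tau,j,\sigma a}+w'_{\tau,j,\sigma a}$ for $a\in\{0,1\}$, if $\sigma$ is not full.
\item (L3) $w'_{\tau,j,\sigma a}\le z^{e,r,a}_{\omega_e+\iota_{\alpha_e}j}$, where $(e,r)$ is the position of the last letter $a$.
\item (L4) $w_{\tau,j,\sigma}\le o_{\sigma_1+\dots+\sigma_q,\,j}$ if $\sigma$ is full.
\end{itemize}
We make two replacements to bound the degrees. Each mean in (L1) becomes a complete binary tree. Every inner node is constrained to be the mean of its two children, and its weight is the sum of their weights. In (L3) and (L4), all inequalities with the same right-hand variable become a balanced binary tree. That variable is the root, the left-hand variables are the leaves, and each edge imposes child $\le$ parent. New nodes in these comparison trees have weight $1/n$.

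The resulting system has $2^{\poly(m)}$ variables, so all trees have depth $\poly(m)$. Each variable occurs in at most four constraints.

\begin{lemma}\label{lem:chain}
There is $P=m^{\mathcal O(1)}$ such that the following holds for large $m$. Some $\xi$ satisfies $\mathcal E(\xi)=0$, $\theta_{0,\tau_0}=1$ and $\|\xi\|_\pi^2\le PM$. Every $\xi$ satisfies
\begin{equation}\label{eq:chain}
\theta_{0,\tau_0}-\theta_{M,\tau_M}\le\frac1{20}+\frac P\delta\sqrt{M\mathcal E(\xi)} .
\end{equation}
\end{lemma}
\begin{proof}
Fix a layer $t$ and write $\tau_t=((\alpha_e,\omega_e))_e$. Let $\sigma(j)$ be the full string of entries of the $j$th tuple of $\tau_t$.

For the first assertion, give each memory $(e,r,a)$ the assignment of Lemma \ref{lem:memory}(a) for $\alpha_e$ and $\omega_e+H_{\alpha_e}$. Set $\theta_{t,\tau_t}$, $\theta_{t+1,\tau_{t+1}}$ and all $o_{\tau_{t+1},j}$ to $1$. Set $w_{\tau_t,j,\sigma}=1$ if $\sigma$ is a prefix of $\sigma(j)$. Set $w'_{\tau_t,j,\sigma a}=1$ if $\sigma$ is such a prefix and $\sigma a$ is not. All other variables $\theta,o,w,w'$ are zero. New tree nodes take the mean of their children in the trees for (L1), and the maximum in the comparison trees.

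Then (L1) and (L2) hold, and (L4) holds by (P). In (L3), a variable $w'$ equal to $1$ has the wrong last letter $a$. The table $\chi^{e,r,a}$ vanishes at the corresponding cell, so the right-hand side is $1$. For each $j$, only $\poly(m)$ of the variables $o,w,w'$ and of their ancestors in comparison trees are nonzero. The memories and the two nonzero trees for (L1) contribute $\mathcal O(qbm^2)$. Hence each layer contributes $\poly(m)$ to $\|\xi\|_\pi^2$.

For \eqref{eq:chain}, add up (L2) along $\sigma(j)$ and apply (L3), (L4) and (P). Up to a constant times the distances $d_c$ of the $\poly(m)$ constraints used,
\[
w_{\tau_t,j,\emptyset}\le o_{\tau_{t+1},j}+\sum_{e,r,a}\chi^{e,r,a}(\alpha_e,\omega_e+\iota_{\alpha_e}j)\;z^{e,r,a}_{\omega_e+\iota_{\alpha_e}j}.
\]
No constraint is used twice, even for different $j$, because the comparison trees involved have distinct roots. Average over $j$, and apply (L1) and Lemma \ref{lem:memory}(b). This gives
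\[
\theta_{t,\tau_t}-\theta_{t+1,\tau_{t+1}}\le\frac{8qbM^{-4}+C\,d(\mathcal S_t)}\delta ,
\]
where $\mathcal S_t$ consists of constraints of layer $t$ and $\pi(\mathcal S_t)\le\poly(m)$. Sum over $t$ and use \eqref{eq:CS}. Since $1/\delta=\mathcal O(M^2)$, the term $8qbM^{-3}/\delta$ is below $1/20$ for large $m$.
\end{proof}

\subsection{The last pointer stays hidden}
\begin{lemma}\label{lem:hidden}
Suppose that a sampled method with frequency $p$ takes at most $S=M/(64qbp)$ steps and then lists at most $400PM$ states. The list contains $\tau_M$ with probability $o(1)$ as $m\to\infty$, uniformly over methods and over $p$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:read}, each evaluation of a hidden element can be answered by reading one cell of one table $E_{t,e}$. We show the whole entry to the method.

\emph{The schedule.} Divide the sequence $I_1,I_2,\dots$ into stages $r=1,\dots,M-1$. Stage $r$ consists of one step, followed by the longest run of steps that together make at most $|G|/4$ evaluations of hidden elements of layer $r$.

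A layer has $2qb|G|$ hidden elements, so one step evaluates at most $2qb|G|p$ of them in expectation. Condition on the sets up to the first step of a stage. By Markov's inequality, with probability at least $\frac12$ the stage includes the next $\lfloor1/(16qbp)\rfloor$ steps, and then its length is at least $1/(16qbp)$. With probability $1-o(1)$, at least $M/4$ stages are this long, or some stage never ends. In both cases the method stops within the $M-1$ stages.

The number of hidden evaluations in one layer during the whole run is a sum of independent variables in $[0,2qb|G|]$. Its mean is at most $M|G|/32$. By the Chernoff bound it exceeds $M|G|/4$ with probability at most $2^{-M/(8qb)}$. So with probability $1-o(1)$ this happens in no layer.

Fix a schedule with both properties, and fix the other randomness of the method. Neither affects the distribution of the states or the tables.

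\emph{A modified experiment.} Given the states, the entries can be generated as they are first read. A new entry is uniform, unless it is the last unread cell of a tuple of $\tau_t$ in layer $t$. In that case (P) determines it. Modify this process by returning a uniform entry in that case too, whenever the current stage $r$ satisfies $r\le t$. The two experiments agree until the following event occurs: for some $t\ge1$, a tuple of $\tau_t$ in layer $t$ is read completely by the end of stage $t$.

In the modified experiment, the answers up to the end of stage $r$ use only $\tau_0,\dots,\tau_r$ and fresh randomness. In particular, the output is independent of $\tau_M$.

We now bound the probability of the event in the modified experiment. Call a cell $(\alpha,\omega)$ of $E_{t,e}$ \emph{exposed} if it is read no later than the first step of stage $t$. Also call it exposed if the rest of stage $t$ schedules the hidden element at $\omega$ in some memory belonging to $E_{t,e}$. Every cell of layer $t$ read by the end of stage $t$ is exposed. Each of the two rules exposes at most $M|G|/4$ cells, so at most half of each table is exposed.

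The exposed cells are determined by the schedule and by the answers before stage $t$. They are thus independent of $\tau_t$. For each $j$, the $j$th tuple of $\tau_t$ consists of $q$ independent uniform cells. The event therefore has probability at most $Mn2^{-q}=M2^{-m^2}$.

It follows that the list contains $\tau_M$ with probability at most $o(1)+M2^{-m^2}+400PM/|\Omega|=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\nu=\delta^2/(400P^2M)$ and $\mu=\nu/(4PM)$. In the coordinates $x_v=\sqrt{\pi_v}\,\xi_v$ define
\[
f(x)=\frac12\mathcal E(\xi)+\frac\mu2\|\xi\|_\pi^2+\frac\nu2(1-\theta_{0,\tau_0})^2 .
\]
The last two terms add one element for each coordinate. Thus property 1 holds, (LC) holds with $L_i=1$ and $L=5$, and $f$ is $\mu$-strongly convex. Moreover,
\[
5/\mu=8000P^3M^2\delta^{-2}=\poly(m)\,M^{2k/(k-2)} .
\]
Choose the largest $m$ with $5/\mu\le\kappa$. Then $m=\mathcal O(\log\kappa)$ and $M/(64qb)\ge\kappa^{1/2-1/k}/\log^C\kappa$.

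We have $f(0)=\nu/2$, and $f^*\le\nu/8$ by Lemma \ref{lem:chain}. Suppose that $f(x)-f^*\le\frac12(f(0)-f^*)$. Then $f(x)\le5\nu/16$, which implies
\[
\theta_{0,\tau_0}\ge\tfrac15,\qquad \mathcal E(\xi)\le\nu,\qquad \|\xi\|_\pi^2\le4PM .
\]
By \eqref{eq:chain}, $\theta_{M,\tau_M}\ge\frac1{10}$. At most $400PM$ states $\tau$ have $\theta_{M,\tau}\ge\frac1{10}$. So $\tau_M$ is among the $400PM$ states with the largest values of $\theta_{M,\tau}$. By Lemma \ref{lem:hidden}, this has probability $o(1)$.
\end{proof}

\begin{remark}
The same functions show that the exponent in Theorem \ref{thm:sub} is sharp. Indeed, $|x^*|^2\le2f^*/\mu\le PM$, so we may take $R_0^2=PM$. Then $\frac12(f(0)-f^*)\ge3\nu/16\ge\frac34LR_0^2/\kappa$. Apply Theorem \ref{thm:lower} with $\kappa=\frac34LR_0^2/\epsilon$.
\end{remark}

\section{Examples}\label{sec:ex}
We illustrate the lower bound with RFASD and the upper bound with a finite element energy.

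\subsection{Randomized fast subspace descent}
Fix any decomposition $\R^N=\sum_j\mathcal V_j$ and any sampling probabilities. They may depend on the maps $R_i$ and on the distribution in Theorem \ref{thm:lower}, but not on the elements drawn from it. A correction in $\mathcal V_j$ evaluates the elements with $R_i\mathcal V_j\ne\{0\}$. Hence RFASD is a sampled method, whatever its local preconditioners and step sizes, and so are its variants with momentum. If $p$ is the largest probability that a step touches a given element, then $pS$ is the expected number of evaluations of the busiest element in $S$ steps.

For Nesterov's problem, the multilevel decomposition of \cite{CHW} has $p=\mathcal O(\log N/N)$ and halves the expected error in $S=\mathcal O(N)$ steps. So $pS=\mathcal O(\log N)$. For the problem of Section \ref{sec:worst}, every decomposition needs $pS\ge\kappa^{1/2-1/k}/\log^C\kappa$. The case $p=1$ also covers algebraic methods that use sweeps to rebuild their preconditioner or hierarchy as they go. The theorem does not apply to methods that choose adaptively which single element to evaluate next, such as \cite{DJLPY}.

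\subsection{Nonlinear finite element energies}
Consider continuous piecewise linear functions $u$ with zero boundary values on an arbitrary tetrahedral mesh $\{\Omega_i\}$, and let
\[
f(u)=\sum_i|\Omega_i|\,W_i(\nabla u|_{\Omega_i}).
\]
Assume that each $W_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. A load can be absorbed into the $W_i$ as a linear term. With $A$ the stiffness matrix of the Laplacian, (LC) and (SC) hold with $k=3$ and $\kappa=L/\mu$.

Even with exact Poisson solves, the bounds for preconditioned and accelerated gradient descent are $\kappa$ and $\kappa^{1/2}$ evaluations of each $W_i$ per halving of the error. Theorem \ref{thm:linear} gives $\kappa^{1/6}$ up to logarithms, with all elements evaluated in parallel. The material laws may be anisotropic and may differ arbitrarily between elements.

\section{Conclusions and Future Work}\label{sec:concl}
For sums of smooth convex elements of $k\ge3$ variables, the optimal number of sweeps per halving of the error is $\kappa^{1/2-1/k}$ up to logarithmic factors. Sparsity thus improves the worst-case bound of acceleration by a power of $\kappa$. The independence of $\kappa$ achieved in \cite{CHW} for Nesterov's problem does not extend to all sparse convex problems.

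Several questions remain open. The AEC method needs the gradients of the individual elements, and we do not know whether the assembled gradient suffices. Its arithmetic cost is high, and we have not tested it numerically. The lower bound concerns one halving of the error, so the best dependence on $\log(1/\epsilon)$ is not settled. Finally, the worst problem has dimension quasi-polynomial in $\kappa$ and is not posed on a mesh. The optimal exponent may be smaller on three-dimensional meshes.

\end{document}
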